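# On Approximating Constrained Open-World Probabilistic Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

A constrained open-world probabilistic database bounds the probability of a query over all ways of adding a limited number of missing tuples, each with probability $\lambda$. We classify how well this upper bound can be approximated, for every union of conjunctive queries under a fixed number of constraints. Inversion-free queries have a fully polynomial approximation scheme. No other query has one, even with randomization, unless NP = RP. This lower bound uses constraints on whole relations when the query is sorted (suitably typed), and constraints on sub-populations in general. A second syntactic condition, which every safe query satisfies, gives a deterministic constant-factor approximation. Every query that violates it is at least as hard to approximate as Densest $k$-Subgraph, already with at most two constraints on whole relations. We also show that exact evaluation is NP-hard for an inversion-free query, contrary to an earlier claim.

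## 1 Introduction

A model of uncertain knowledge is most useful when one can tell from a query alone whether it can be answered efficiently. Probabilistic databases (PDBs) have this property: a union of conjunctive queries (UCQ) is either safe, and computable in polynomial time, or #P-hard [Dalvi and Suciu, 2012]. Open-world PDBs let missing tuples take any probability up to a threshold, and they inherit this classification [Ceylan et al., 2016]. Their upper bounds, however, are often too close to 1 to be informative.

Friedman and Van den Broeck [2019] tighten these bounds with *mean tuple probability* (MTP) constraints, which limit how many tuples may be added to a relation. They propose an algorithm for inversion-free queries and exhibit one safe query that becomes NP-hard. They also give a $(1-1/e)$-approximation for safe queries without self-joins under one constraint. They ask whether their algorithm is complete, and whether syntactic properties determine the difficulty of a query.

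In this work, we answer these questions for approximation. Exact evaluation turns out to be NP-hard even for an inversion-free query. Inversion-freeness instead marks the boundary of fully polynomial approximation schemes, assuming NP ≠ RP. We prove this for sorted queries under constraints on whole relations, and for all UCQs when a constraint may apply to a sub-population. We then find a second boundary, valid for all UCQs under either kind of constraint. On one side there is a constant-factor approximation, and on the other the problem is Densest $k$-Subgraph-hard. Every safe query lies on the good side, with self-joins and with any fixed number of constraints.

Section 2 gives background, and Section 3 states the classification. Section 4 treats approximation schemes, and Section 5 treats constant factors. Section 6 discusses related work and what remains open. Proofs not given in the text appear in the appendix.

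## 2 Background

### 2.1 Queries and Normal Forms

Throughout, $Q$ is a fixed Boolean UCQ, possibly with constants and self-joins. We view a conjunctive query as a set of atoms, and hence also as a database. It is *hierarchical* if, for any two variables, the sets of atoms containing them are nested or disjoint.

**Definition 1.** A UCQ without constants is *sorted* if its attributes can be assigned sorts so that the attributes of a relation have distinct sorts and each variable occupies attributes of one sort. It is *ranked* if the variables of each disjunct can be ordered so that every atom lists strictly increasing variables.

Sortedness restricts the query and not the data. For example, $S(x),\mathit{CoA}(x,y)$ is sorted, as is every other query in Friedman and Van den Broeck [2019].

Every query has a ranked *normal form*, evaluated on databases whose tuples are increasing in some order of the domain. A sorted query is its own normal form: order the attributes by sort, and tag each database entry with its sort.

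For other queries we use the ranking of Dalvi and Suciu [2012]. The *kind* of a tuple records its relation, where it holds which constants of $Q$, and the order type of its other entries. Each kind becomes a relation that lists those other entries in increasing order, without repetition. Each disjunct is rewritten accordingly, in all possible ways. This is a bijection on tuples that preserves the truth of the query.

From now on $Q$ is in normal form and minimized. That is, every homomorphism from a disjunct to a disjunct is an automorphism. We write $m$ for the largest number of atoms in a disjunct.

**Definition 2.** Consider triples $(S,i,j)$, where $i\ne j$ are attributes of the relation $S$. An $S$-atom with $x$ at $i$ and $y$ at $j$ *realizes* the triple on $(x,y)$.

- Two triples are *linked* if two atoms of one disjunct realize them on the same pair of variables.
- A triple is *marked* if a disjunct realizes it on some $(x,y)$ and also has an atom containing $x$ but not $y$.

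An *inversion* is a path of zero or more links from a marked triple to a triple $(S,i,j)$ whose reverse $(S,j,i)$ is marked.

### 2.2 Probabilistic Databases

A PDB includes each tuple $t$ independently with a rational probability $p_t$. We write $P_p(Q)$ for the probability that $Q$ holds.

The lifted inference algorithm of Dalvi and Suciu [2012] attempts to derive a formula for $P_p(Q)$ that is valid on all databases. The formula is built from tuple probabilities and constants by sums, products, and the rule

$$P_p(Q')=1-\prod_a\bigl(1-P_p(Q'[z/a])\bigr). \tag{1}$$

Here $z$ is a separator variable, so in particular it occurs in every atom of $Q'$. The query is *safe* if the algorithm succeeds.

Inversion-free queries are safe. Moreover, for each of them there is a constant $w$ such that, on any set of possible tuples, one can build in polynomial time an ordered binary decision diagram (OBDD) of width at most $w$ that decides the query [Jha and Suciu, 2013].

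### 2.3 Mean-Constrained Open Worlds

An open-world PDB consists of a finite domain, a PDB, and a threshold $\lambda$. Tuples listed in the PDB, possibly with probability 0, are *closed*. The others are *open*. A *completion* is a set $C$ of open tuples. They receive probability $\lambda$, the other open tuples receive 0, and $P_C(Q)$ denotes the resulting query probability. A bound on a mean probability then amounts to a budget.

**Definition 3.** An *MTP constraint* is a pair $(O,B)$, where the *scope* $O$ is a set of open tuples and $B$ is a nonnegative integer. For a set $\Phi$ of constraints with disjoint scopes,

$$\overline P(Q)=\max\{P_C(Q): |C\cap O|\le B\text{ for all }(O,B)\in\Phi\}.$$

A constraint is *relation-wide* if $O$ consists of all open tuples of one relation of the original vocabulary. It is a *sub-population constraint* if $O$ consists of those open tuples of one relation that lie in a product of sets of constants.

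Relation-wide constraints are those of Friedman and Van den Broeck [2019]. Like their algorithms, all our results concern completions with values in $\{0,\lambda\}$. Allowing intermediate values can change the answer when there are self-joins, as $R(a)\land R(b)$ with budget 1 shows.

The number $|\Phi|$ is a constant. By monotonicity, open tuples outside every scope may be closed with probability $\lambda$. A *$\rho$-approximation* is a number $v$ with $v\le\overline P(Q)\le\rho v$. An FPTAS computes a $(1+\varepsilon)$-approximation in time polynomial in the input size and $1/\varepsilon$. An FPRAS does so with probability at least $3/4$.

## 3 Three Classes of Queries

This section explains why approximation is needed, and then introduces the notion behind the classification.

### 3.1 Motivation

Let $F_1,F_2$ be nullary atoms, and consider

$$Q_{\rm ex}=\bigl(F_1,R(x),A_1(x)\bigr)\lor\bigl(F_2,R(x),A_2(x)\bigr)\lor(F_1,F_2).$$

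No relation has two attributes, so the query is inversion-free.

**Proposition 1.** *Computing $\overline P(Q_{\rm ex})$ exactly is NP-hard under one relation-wide constraint.*

Thus Theorem 4 of Friedman and Van den Broeck [2019], which places all inversion-free queries in polynomial time, fails unless P = NP. The difficulty lies in inclusion–exclusion: one completion must serve all terms of the sum, so they cannot be optimized separately. Their dynamic programming approach does work for hierarchical conjunctive queries without self-joins, and we use it in Section 5.

### 3.2 Formalization

**Definition 4.** A *shape* is a finite ranked list of atoms, up to renaming of variables. Atoms may repeat. A shape $H'$ *refines* $H$ if $H$ arises from $H'$ by identifying variables. A *pattern* of $Q$ is a shape that satisfies $Q$, while none of its proper sublists or proper refinements does.

Intuitively, a pattern is a way of satisfying the query in which every tuple and every join is needed. Patterns include the disjuncts, but self-joins can create more. For example, the hierarchical query $R(x),S(x,y),S(x',y'),T(y')$ has the non-hierarchical pattern $R(x),S(x,y),T(y)$.

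**Theorem 2.** *Every UCQ belongs to exactly one of the following classes, and its class is decidable.*

1. *$Q$ is inversion-free. Then $\overline P(Q)$ has an FPTAS.*
2. *$Q$ has an inversion and all its patterns are hierarchical. Then $\overline P(Q)$ has a deterministic polynomial-time constant-factor approximation, but no FPRAS unless NP = RP.*
3. *$Q$ has a non-hierarchical pattern. Then approximating $\overline P(Q)$ within $\rho$ is at least as hard as approximating the optimum of Densest $k$-Subgraph within $7\rho$, and there is no FPRAS unless NP = RP.*

*The algorithms allow any fixed number of constraints with disjoint scopes. The lower bounds in class 3 use at most two relation-wide constraints. The lower bound in class 2 uses a number of constraints that depends only on $Q$. These are relation-wide if $Q$ is sorted, and sub-population constraints otherwise.*

Theorem 2 combines Lemma 3 with Theorems 4, 5, 6, 9 and 10 below. Table 1 gives examples.

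| Query | Safe | Class |
|---|---|---|
| $Q_{\rm ex}$ | yes | 1 |
| $M_0$ of Friedman and Van den Broeck [2019] | yes | 2 |
| $(R(x),S(x,y))\lor(S(x,y),T(y))$ | no | 2 |
| $R(x),S(x,y),T(y)$ | no | 3 |
| $R(x),S(x,y),S(x',y'),T(y')$ | no | 3 |

*Table 1: Sorted queries in each class.*

### 3.3 Pattern Properties

**Lemma 3.**

1. *Every disjunct is a pattern. Every pattern has at most $m$ atoms, all distinct.*
2. *Every minimal set of tuples satisfying $Q$, viewed as a shape, is refined by a pattern.*
3. *Suppose a database $D$ satisfies $Q$ and has a homomorphism to a pattern $H$. Then $D$ has a tuple over each atom of $H$. If $|D|=|H|$, then $D$ is a copy of $H$, meaning that the homomorphism is an isomorphism. If $H$ is a disjunct, then $D$ contains a copy of $H$.*

In particular, there are finitely many patterns, and they can be listed. The next result places every safe query in class 1 or 2. It also shows that classes 1 and 3 are disjoint.

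**Theorem 4.** *Every pattern of a safe query is hierarchical.*

## 4 Approximation Schemes

### 4.1 A Scheme for Inversion-Free Queries

**Theorem 5.** *If $Q$ is inversion-free, then $\overline P(Q)$ has an FPTAS for any fixed number of constraints.*

The algorithm combines the OBDD with standard trimming of a dynamic program [Woeginger, 2000].

*Proof.* Take an OBDD of width $w$ with one layer for each of the $N$ tuples. Decisions about the first $i$ tuples determine a vector $v\in[0,1]^w$, which lists the probabilities of reaching the nodes of the next layer. The next decision multiplies $v$ by a nonnegative matrix. Every nonzero entry is at least $2^{-L}$, for some $L$ polynomial in the input size.

Let $\gamma=1+\varepsilon/(2N)$, where $\varepsilon\le1$. Call two partial completions *similar* if they use the same amount of each budget, and corresponding entries of their vectors are both zero or lie in the same interval $(\gamma^{-j-1},\gamma^{-j}]$. At each layer, extend the retained partial completions in every feasible way, and keep one from each similarity class. There are at most $(N+1)^{|\Phi|}\cdot O(NL/\varepsilon)^w$ classes.

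By induction on $i$, every feasible partial completion with vector $v$ has a retained counterpart that uses the same budgets and has vector at least $\gamma^{-i}v$. Since $\gamma^N\le1+\varepsilon$, the best retained completion gives a $(1+\varepsilon)$-approximation. ∎

### 4.2 Hardness from an Inversion

The converse is the main technical result of the paper.

**Theorem 6.** *If $Q$ has an inversion, then $\overline P(Q)$ has no FPRAS unless NP = RP. A fixed number of sub-population constraints suffices. If $Q$ is sorted, relation-wide constraints suffice.*

When $\lambda$ is small, the query probability is nearly quadratic in the choices of a completion. Pairs of open tuples then attract or repel each other. An inversion supplies a chain of such interactions, from a tuple that depends only on $x$ to tuples that interact through a common $y$. We let values of $x$ be the vertices of a graph and values of $y$ its edges. The best completion then solves a cut problem.

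The obstacle is that the rest of the query creates further interactions, of either sign, and these may be much stronger than the intended ones. We control them by expanding the probability in homomorphism polynomials. The start of the chain is chosen from an extremal term of this expansion, which need not be a disjunct.

For arbitrary queries, sub-population constraints cannot be removed from the statement unless NP = RP.

**Proposition 7.** *Some unsorted UCQ has an inversion and yet has an FPTAS under relation-wide constraints.*

## 5 Constant-Factor Approximation

### 5.1 On Decoupling Self-Joins

With self-joins or several constrained relations, added tuples can reinforce each other, so the objective need not be submodular. We instead remove self-joins, at the cost of a constant factor.

For a pattern $H$, let $H^\circ$ be the self-join-free query whose $i$th atom reads an $i$th copy of its relation. Let $f_H(p)$ be the probability of $H^\circ$ when each of the $m$ copies of each tuple $t$ is present independently with probability $p_t$.

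**Lemma 8.** *For every $p$, with $H$ ranging over the patterns of $Q$,*

$$m^{-m}\max_H f_H(p)\le P_p(Q)\le m^m\sum_H f_H(p).$$

### 5.2 From Decoupling to an Algorithm

**Theorem 9.** *Suppose $Q$ has $\tau$ patterns, all hierarchical. For any fixed number of constraints, a $\tau m^{4m}$-approximation of $\overline P(Q)$ can be computed in deterministic polynomial time. In particular, this applies to every safe UCQ.*

*Proof.* For the constraints with $B<m$, try all of the polynomially many feasible choices, close their scopes accordingly, and return the largest result. We may therefore assume that $B\ge m$ in every constraint.

Fix a pattern $H$. Relax the problem by completing each copy of the database separately, allowing $mB$ additions in total to the copies of $O$. Let $Z_H$ be the largest resulting probability of $H^\circ$.

Since $H^\circ$ is hierarchical and self-join-free, its grounding has a monotone read-once formula, computable in polynomial time [Olteanu and Huang, 2008]. Its gates combine probabilities by $ab$ or $1-(1-a)(1-b)$, and both operations are monotone. We compute $Z_H$ bottom-up, storing at each gate the best probability for each vector of budgets. Put $Z=\max_H Z_H$.

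Using an optimal completion in every copy is feasible for the relaxation. Lemma 8 therefore gives $\overline P(Q)\le\tau m^mZ$.

Conversely, take a relaxed solution of value $Z$, and let $C$ be the set of tuples added in at least one copy. Then $|C\cap O|\le mB$ for every constraint, and $P_C(Q)\ge m^{-m}Z$ by Lemma 8. Independently in each scope, retain a uniformly random subset of $C\cap O$ of size $\min(B,|C\cap O|)$. The result is feasible. Any $j\le m$ given tuples of $C\cap O$ are all retained with probability at least

$$\prod_{i=0}^{j-1}\frac{B-i}{mB}\ge m^{-2j}.$$

Every world satisfying $Q$ has a witness of at most $m$ tuples. Hence some feasible completion has probability at least $m^{-2m}P_C(Q)$, and

$$m^{-3m}Z\le\overline P(Q)\le\tau m^mZ.$$

The statement about safe queries follows from Theorem 4. ∎

### 5.3 Queries with a Non-Hierarchical Pattern

Densest $k$-Subgraph asks for the largest number of edges induced by $k$ vertices of a graph.

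**Theorem 10.** *Suppose $Q$ has a non-hierarchical pattern. A polynomial-time $\rho$-approximation of $\overline P(Q)$ gives a $7\rho$-approximation of the optimum of Densest $k$-Subgraph. Moreover, there is no FPRAS unless NP = RP. Both statements hold with at most two relation-wide constraints.*

The Almost-ETH states that 3SAT has no $O(2^{n^{1-\gamma}})$-time algorithm for any $\gamma>0$. Under this hypothesis, for every $\eta\in(0,1)$, no polynomial-time algorithm distinguishes $n$-vertex graphs with a $k$-clique from those whose $k$-vertex subgraphs all have density at most $2^{-(\log n)^{1-\eta}}$ [Manurangsi, 2026]. Thus, under Almost-ETH, a UCQ has a deterministic polynomial-time constant-factor approximation under relation-wide constraints if and only if all its patterns are hierarchical.

## 6 Discussion, Future & Related Work

We have classified the approximability of MTP upper bounds by two syntactic tests. Neither test is safety. Class 2 contains safe queries, for which the constraints create the difficulty, alongside queries that were already #P-hard.

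Several questions remain. Our lower bounds choose which relations to constrain, and we do not classify queries under a single prescribed constraint. For unsorted queries with relation-wide constraints, Proposition 7 shows that approximation schemes need a different criterion. We also leave open the best ratios in class 2, and the treatment of completions with values strictly between 0 and $\lambda$.

Besides Friedman and Van den Broeck [2019], the closest work is that of Abo Khamis et al. [2025]. They add a limited number of facts to maximize the number of matches of a self-join-free conjunctive query. This is tractable for hierarchical queries and NP-hard otherwise. Our proof of Theorem 10 adapts their biclique reduction to patterns and probabilities. Inversions originate with Dalvi and Suciu [2007], and Jha and Suciu [2013] show that their absence characterizes polynomial-size OBDDs. Theorems 5 and 6 give a counterpart that is not tied to a representation.

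The techniques also have precedents. Trimming vectors of probabilities gives approximation schemes for MAP inference and influence diagrams with bounded treewidth and bounded domains [de Campos, 2011; Mauá et al., 2012]. Lemma 8 uses the idea of color coding [Alon et al., 1995]. Lemma 3 uses the standard argument about structures that map to a core [Grohe, 2007]. The passage to homomorphism polynomials by Möbius inversion is classical [Lovász, 2012], and Curticapean et al. [2017] use it to classify counting problems.

## A Proofs of Theorems, Lemmas, and Propositions

In every construction, tuples that are not mentioned are closed with probability 0. We use the multilinear expansion

$$P_p(Q)=\sum_D\mu(D)\prod_{t\in D}p_t,\qquad \mu(D)=\sum_{I\subseteq D}(-1)^{|D\setminus I|}\,[I\models Q], \tag{2}$$

where $D$ ranges over sets of tuples. The *homomorphism polynomial* of a list of atoms $H$ is

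$$\hom_H(p)=\sum_\nu\prod_{g\in H}p_{\nu(g)},$$

where $\nu$ ranges over assignments of domain elements to the variables of $H$.

### A.1 Proof of Proposition 1

We reduce from Exact Cover by 3-Sets [Garey and Johnson, 1979]. Assume there are $3k$ elements and at least $k$ sets, with $k\ge2$. Assign the first $3k$ primes to the elements. Let $L$ be their product, and let $u_i$ be the product of the primes in the $i$th set.

Put $\lambda=1$, and give $F_1$ and $F_2$ probability $1/2$. For each set $i$, leave $R(i)$ open, give $A_1(i)$ probability $1-u_i/L$, and give $A_2(i)$ probability $1-1/u_i$. For one further constant 0, give $R(0)$ probability 1 and $A_2(0)$ probability $1-L^{2-k}$. The budget of $R$ is $k$.

By monotonicity we may assume that exactly $k$ sets are chosen. If $z$ is the product of their numbers $u_i$, then

$$1-P_C(Q_{\rm ex})=\frac14\left(1+L^{1-k}\left(\frac zL+\frac Lz\right)\right).$$

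The inner sum is at least 2, with equality exactly when $z=L$. By unique factorization, this happens exactly for an exact cover. ∎

### A.2 Proof of Lemma 3

(1) By minimization, no proper sublist of a disjunct $q$ satisfies $Q$. Suppose a refinement $H$ of $q$ does. Then there are homomorphisms $q'\to H\to q$ for some disjunct $q'$, and their composition is an automorphism of $q$. The first map is therefore injective on atoms, and so it is onto. Hence $H$ has no more variables than $q$, and the refinement is not proper. Finally, a match of a disjunct in a pattern must use every entry of the list, which gives the second statement.

(2) Take a refinement that satisfies $Q$ and has as many variables as possible. Its proper sublists map to proper subsets of the minimal set, so they do not satisfy $Q$.

(3) The image of $D$ satisfies $Q$, so it is all of $H$. If $|D|=|H|$, then $D$ is a refinement of $H$ that satisfies $Q$, and hence a copy. If $H$ is a disjunct, compose a match in $D$ with the homomorphism to $H$. The result is an automorphism, so the image of the match is a copy. ∎

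### A.3 Proof of Theorem 4

We first claim that, for safe $Q$, every homogeneous part of $P_p(Q)$ is a linear combination of polynomials $\hom_K$ with $K$ hierarchical.

Use induction on the lifted formula. The separators already substituted are treated as free variables, and they occur in every atom. Tuple probabilities have the required form. Sums preserve it, and so do products, after renaming summation variables apart. For rule (1), use the identity of formal power series

$$\prod_a(1-f(a))=\exp\sum_a\log(1-f(a)),$$

where $f$ has no constant term. Each term of $\log(1-f(a))$ has the required form. The sum over $a$ binds a variable that occurs in all its atoms, which preserves hierarchy. The exponential takes only sums and products. This proves the claim.

Now suppose a pattern $H$ is not hierarchical. It has variables $x,y$ and atoms $g,f,h$ such that, of these two variables, $g$ contains only $x$, $f$ contains both, and $h$ contains only $y$. Form a database from all instances of the atoms of $H$ under $x\mapsto x_a$ and $y\mapsto y_b$, for $a,b\in\{-1,1\}$. The other variables act as constants.

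Take an indeterminate $\theta_e$ for each atom $e$ of $H$. For the probabilities of the instances of $g$, $f$ and $h$, substitute $a\theta_g$, $ab\theta_f$ and $b\theta_h$. For the instances of any other atom $e$, substitute $\theta_e$.

Consider the coefficient of $\prod_e\theta_e$. By (2) and Lemma 3(3), only the four copies of $H$ contribute to it in $P_p(Q)$. Each contributes $a\cdot ab\cdot b=1$, so the coefficient is 4.

In $\hom_K$, group the contributing assignments by the map $K\to H$ that they induce. This map is bijective on atoms. Summing over the signs gives zero unless the atoms over $g$ and $f$ share their variable over $x$, and the atoms over $f$ and $h$ share their variable over $y$. In that case $K$ is not hierarchical. The claim thus makes the coefficient 0, a contradiction. ∎

### A.4 Proof of Theorem 6

If some disjunct is not hierarchical, Theorem 10 applies; its proof in A.7 is independent of this one. So assume that all disjuncts are hierarchical.

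#### Step 1: Passing to a sorted query

Suppose $Q$ is not sorted. Take an inversion through relations $S_1,\dots,S_k$. Let $q_0$ and $q_k$ be disjuncts witnessing its two marks, and let $q_i$ witness the link from $S_i$ to $S_{i+1}$. Take disjoint copies of these disjuncts, and identify the witnessing $S_i$-atoms of $q_{i-1}$ and $q_i$. Each copy embeds in the resulting structure $F$. Moreover $F$ is ranked, since consecutive pieces order their common variables in the same way.

Define a sorted query $Q^F$. Its sorts are the variables of $F$, and it has one relation for each atom of $F$. For each homomorphism from a disjunct of $Q$ to $F$, it has that disjunct, with each atom labeled by its image. On a database whose sorts are disjoint, forgetting the labels is injective on tuples and turns $Q^F$ into $Q$. The resulting tuples are increasing when the domain is ordered by sort.

Every homomorphism between labeled disjuncts is an isomorphism, since this holds without labels. Minimization therefore removes only duplicates. So $Q^F$ has hierarchical disjuncts, and $q_0,\dots,q_k$ give it an inversion. Relation-wide constraints for $Q^F$ become sub-population constraints for $Q$.

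It remains to treat sorted $Q$. From here on, all shapes are sorted.

#### Step 2: The homomorphism expansion

Define $\mu(H)$ as in (2) if the atoms of the shape $H$ are distinct, and put $\mu(H)=0$ otherwise. Define integers $c(H)$ by

$$\mu(H)=\sum_{H'\text{ refines }H}c(H').$$

They do not depend on the order of the atoms or on a database. Writing (2) as a sum over lists of tuples and exchanging sums gives, degree by degree,

$$P_p(Q)=\sum_H\frac{c(H)}{|H|!}\hom_H(p). \tag{3}$$

If $H$ is a pattern, then $\mu(H)=1$ and $\mu$ vanishes on its proper refinements. The same is therefore true of $c$. We need two more facts about these coefficients.

**Lemma 11.** *Suppose $c(H)\ne0$ and two entries of $H$ are equal. Then $H$ is obtained, by unifying these two entries, from a proper refinement $H'$ with $c(H')\ne0$.*

*Proof.* Consider the shapes $K$ in which these two entries are equal. Let $\tilde c(K)$ be the sum of $c(H')$ over all $H'$ that become $K$ when the two entries are unified. Summing $\tilde c$ over those refinements of $K$ in which the entries remain equal gives $\mu(K)=0$. By induction on the refinement order, $\tilde c$ vanishes. The sum $\tilde c(H)$ contains the nonzero term $c(H)$, so it contains another. ∎

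**Lemma 12.** *Suppose a variable $x$ occurs in at least two atoms of $H$, and the atoms containing it are distinct and belong to one relation. Then $c(H)=0$.*

*Proof.* First consider a variable $u$ of a disjunct that occurs only in atoms of one relation. We show that $u$ occurs once. Fix an atom $g$ containing $u$. Send each variable that occurs only in atoms containing $u$ to the variable of the same sort in $g$, and fix all other variables. By hierarchy, any other variable that occurs with $u$ occurs in all atoms containing $u$. So the map sends all these atoms to $g$ and fixes the remaining atoms. By minimization, $g$ is the only atom containing $u$.

A refinement $H'$ of $H$ consists of a partition of the occurrences of each variable. We claim that $\mu(H')$ does not depend on the partition chosen for $x$. This partition does not affect whether there are repeated atoms, because the atoms containing $x$ already differ elsewhere. Nor does it affect whether a sublist satisfies $Q$: a query variable mapped to a part of $x$ occurs only once, so the match survives any change of the partition.

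The refinements of $H$ form a product of partition lattices. The factor belonging to $x$ has more than one element, so its Möbius coefficients sum to zero. Möbius inversion now gives $c(H)=0$. ∎

#### Step 3: The gadget

Along an inversion, the two attributes have fixed sorts $\mathsf X$ and $\mathsf Y$. Two atoms *share* a sort if they contain the same variable of that sort.

Take a shortest inversion, through relations $S_1,\dots,S_k$. For $1\le i<k$, a disjunct $q_i$ has an $S_i$-atom and an $S_{i+1}$-atom that share $\mathsf X$ and $\mathsf Y$. A disjunct $q_k$ has an $S_k$-atom that shares $\mathsf Y$ but not $\mathsf X$ with another atom. Since the inversion is shortest, we have:

**(a)** The $S_i$ are distinct. No disjunct has an $S_i$-atom and an $S_j$-atom that share both sorts with $|i-j|\ge2$. For $i<k$, no $S_i$-atom shares $\mathsf Y$ but not $\mathsf X$ with another atom of its disjunct.

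Put $d=2m$. A *marking pair for $S_i$* consists of an $S_i$-atom and an atom that shares $\mathsf X$ but not $\mathsf Y$ with it. A *certificate for $S_i$* is a shape $H$ with $|H|\le d$ and $c(H)\ne0$ that contains such a pair.

The disjunct that marks the start of the inversion is a certificate for $S_1$. Find the last $S_i$ that has a certificate, discard the earlier relations, and renumber. Property (a) persists, and now:

**(b)** $S_1$ has a certificate, and $S_2,\dots,S_k$ have none.

Give $S_1$-atoms weight $d-1$ and all other atoms weight $d$. Write $\operatorname{wt}$ for total weight. Let $H_0$ be a certificate for $S_1$ of least weight and, subject to that, with the most variables.

**Lemma 13.** *$H_0$ has a marking pair $(s_1,r)$ for $S_1$ in which neither atom is repeated in $H_0$, and the relation $R$ of $r$ is none of $S_1,\dots,S_k$.*

*Proof.* Suppose an atom of a marking pair for $S_1$ is repeated, and apply Lemma 11 to two copies of it. In the resulting refinement, one of the two copies still shares $\mathsf X$ with the other atom of the pair, and it still does not share $\mathsf Y$. This is a certificate with the same weight and more variables, a contradiction. So no atom of such a pair is repeated.

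Take a marking pair $(g,h)$ for $S_1$ with shared variable $x$, and suppose both are $S_1$-atoms. They have different $\mathsf Y$-variables, so every atom containing $x$ forms a marking pair with $g$ or with $h$. None of these atoms is therefore repeated. By Lemma 12, one of them is not an $S_1$-atom. In every case, then, there is a marking pair $(s_1,r)$ with $R\ne S_1$. If $R=S_i$ for some $i\ge2$, the reversed pair would contradict (b). ∎

Take disjoint copies of $H_0,q_1,\dots,q_k$. Identify $s_1$ with the witnessing $S_1$-atom of $q_1$. For $i\ge2$, identify the witnessing $S_i$-atoms of $q_{i-1}$ and $q_i$, and call the result $s_i$. Let $G$ be the resulting set of atoms. Distinct variables of one piece remain distinct in $G$. All the $s_i$ contain the same variables $x$ and $y$ of sorts $\mathsf X$ and $\mathsf Y$, while $r$ contains $x$ but not $y$. Call $r,s_1,\dots,s_k$ the *active* atoms.

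**(c)** The only active atoms of $H_0$ are $r$ and $s_1$. Those of $q_i$, for $i<k$, are $s_i$ and $s_{i+1}$. The only one of $q_k$ is $s_k$.

Indeed, an $s_j$ with $j\ge2$ in $H_0$ would contradict (b), as would $r$ in a $q_i$ with $i<k$. The atom $r$ in $q_k$ would make $q_k$ non-hierarchical. Any further $s_j$ in one of the $q_i$ would contradict (a).

#### Step 4: Couplings

Replace $x$ by $n$ constants called *rows*, and $y$ by $n$ constants called *columns*. Take all resulting instances of the atoms of $G$, treating the other variables as constants. This gives $N=O(n^2)$ tuples. The *class* of a tuple is the atom it comes from. We write the active tuples as $r(a)$ and $s_i(a,b)$, where $a$ is a row and $b$ a column.

Define probabilities $p^0$ as follows. Active tuples get 0. Tuples of any other class $g$ get $p^0_g=\theta_g\delta^{\operatorname{wt}(g)}$, for parameters $\theta_g$ and $\delta$.

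For distinct active tuples $t,u$, let $\partial(t,u)$ be the mixed derivative of $P_p(Q)$ in $p_t$ and $p_u$ at $p^0$. Differentiating (3) gives

$$\partial(t,u)=\sum_{H,g,h,\psi}\frac{c(H)}{|H|!}\;n^{e}\prod_{f\in H\setminus\{g,h\}}p^0_{\psi(f)}. \tag{4}$$

Here $g,h$ are two different entries of $H$, and $\psi:H\to G$ is a homomorphism sending them to the classes of $t,u$. The exponent $e$ counts the variables outside $g$ and $h$ that $\psi$ sends to $x$ or $y$. If $g,h$ share a variable sent to $x$, the term is included only when $t,u$ have the same row. If they share a variable sent to $y$, it is included only when $t,u$ have the same column.

The *coupling* $J(t,u)$ is the part of (4) in which $g,h$ share a variable sent to $x$ or $y$. The difference $\partial(t,u)-J(t,u)$ depends only on the two classes. It equals the mixed derivative for tuples of these classes that have neither a row nor a column in common.

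The coefficient of each power of $\delta$ in a coupling is a fixed polynomial in $n$ and the $\theta_g$. Once the $\theta_g$ are fixed, the *order* of a coupling is the least exponent of $\delta$ whose coefficient is a nonzero polynomial in $n$, or $\infty$ if there is none. A coupling is *strong* if its order is at most $d(d-2)$. Shapes with more than $d$ atoms contribute only exponents of at least $(d-1)^2>d(d-2)$.

**Lemma 14.** *The $\theta_g$ can be fixed as positive integers so that the following hold for $a\ne a'$ and $b\ne b'$.*

1. *The couplings $J_0=J(r(a),s_1(a,b))$, $J(s_i(a,b),s_{i+1}(a,b))$ for $i<k$, and $J(s_k(a,b),s_k(a',b))$ are strong.*
2. *For $i\ge2$ and any $j$, neither $J(r(a),s_i(a,b))$ nor $J(s_i(a,b),s_j(a,b'))$ is strong.*
3. *The coupling $\beta=J(s_1(a,b),s_1(a,b'))$ has higher order than $J_0$.*

*Proof.* (1) It suffices to find, in each coupling, a coefficient of small enough exponent that is a nonzero polynomial in $n$ and $\theta$. One choice of positive integers then keeps all of these nonzero as polynomials in $n$.

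For $J_0$, consider the monomial $\prod\theta_f$ over the entries of $H_0$ other than $r$ and $s_1$. By (c) and Lemma 13, none of these entries is active, so $H_0$ itself contributes to this monomial. Any shape that contributes is, after reordering, a refinement of $H_0$. It is also a certificate for $S_1$ of the same weight. By the choice of $H_0$, the refinement is not proper. So all contributions have the sign of $c(H_0)$, and they do not cancel. Their exponent is

$$e_0=\operatorname{wt}(H_0)-(2d-1)\le d(d-2).$$

The same argument applies to $s_i,s_{i+1}$ and the disjunct $q_i$, because $c$ vanishes on the proper refinements of $q_i$.

For the last coupling, set $\theta_g=0$ for all $g$ outside $q_k$. By Lemma 3(3), $Q$ now holds exactly when a copy of $q_k$ is present. Each tuple $t$ of class $s_k$ lies in one copy. Let $D_t$ be the set of its other tuples, none of which is active. For $t,u$ of class $s_k$,

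$$\partial(t,u)=-\prod_{v\in D_t\cup D_u}p^0_v.$$

The disjunct $q_k$ has an atom containing $y$ but not $x$. For tuples in different rows, $D_t\cup D_u$ therefore has strictly smaller weight when their columns agree than when they differ. So the coupling has a nonzero term with exponent at most $d(2m-2)=d(d-2)$.

(2) In every term of these couplings, $g$ and $h$ form a marking pair for $S_i$. By (b), every contributing shape has more than $d$ atoms.

(3) Every shape of at most $d$ atoms that contributes to $\beta$ is a certificate for $S_1$. Its exponent is at least $\operatorname{wt}(H_0)-(2d-2)=e_0+1$. Larger shapes also give exponents above $e_0$. ∎

We now turn orders into magnitudes. By (2), the coefficient of $\delta^e$ in $\partial(t,u)$ has absolute value at most $4\Lambda^e$, where $\Lambda=2(N+1)\max_g\theta_g=O(n^2)$. A coupling is a difference of two such derivatives. Put $\delta=n^{-K}$ for a sufficiently large constant $K$. For all large $n$ we obtain:

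**(d)** Every strong coupling has a sign independent of $n$, and absolute value at least $1/\operatorname{poly}(n)$. Its absolute value is at least $n^{10}$ times that of any coupling of higher order.

The same bound shows that couplings can be computed to any fixed inverse-polynomial accuracy, by truncating at a constant power of $\delta$.

#### Step 5: The reduction

Fix rows $a\ne a'$ and a column $b$. Form a graph on the tuples $r(a)$, $r(a')$, and all $s_i(a,b)$ and $s_i(a',b)$, whose links are the strong couplings. By Lemma 14(1), it connects $r(a)$ to $r(a')$. Let $\Pi(a,a',b)$ be a shortest such path, chosen in the same way for all $a,a',b$.

Non-consecutive tuples of this path are not strongly coupled. By Lemma 14(2), it begins with $r(a),s_1(a,b)$ and ends with $s_1(a',b),r(a')$. These two *end links* have coupling $J_0$. Let $\Delta$ be the least absolute value of a coupling on the path, and let $\xi\in\{-1,1\}$ be the product of the signs of its couplings.

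Given a simple graph $\Gamma=(V,E)$, choose $n\ge|V|+|E|$ large enough for the estimates here. Identify vertices with rows and edges with columns. Leave open every $r(a)$ with $a\in V$. For each edge $b=aa'$, oriented arbitrarily, leave open the tuples of $\Pi(a,a',b)$. Close the other active tuples with probability $\lambda/2$, and give the inactive tuples their probabilities $p^0$.

The relations $R,S_1,\dots,S_k$ are distinct. Relation-wide constraints therefore give each active class its own budget.

Describe a completion by signs $\sigma_t\in\{-1,1\}$ on the open tuples, and put $\sigma_t=0$ on the closed active tuples. Every active tuple then has probability $\lambda(1+\sigma_t)/2$. Define

$$W(\sigma)=\sum_{\{t,u\}}J(t,u)\,\sigma_t\sigma_u.$$

Expand the query probability around $p^0$ in the active tuples. Derivatives of order $j$ are bounded by $2^j$, so the terms of degree three or more total $O(N^3\lambda^3)$ when $\lambda\le1/(4N)$. In the remaining terms, the coefficient of a single $\sigma_t$ depends only on the class of $t$, by symmetry of rows and columns. Also $\partial-J$ depends only on classes. Hence, for $\lambda=n^{-K'}$ with $K'$ a sufficiently large constant,

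$$P_\sigma(Q)=A(\mathbf B)+\frac{\lambda^2}{4}\bigl(W(\sigma)\pm\Delta/100\bigr), \tag{5}$$

where $A(\mathbf B)$ depends only on the vector $\mathbf B$ of the numbers of tuples added to each class.

Call an edge $aa'$ *frustrated* if $\sigma_{r(a)}\sigma_{r(a')}\ne\xi$. Put

$$W^*=|E|\sum_{\text{links of }\Pi}|J|\;+\;\beta\sum_{a\in V}\binom{\deg a}{2}.$$

**Lemma 15.** *Fix the signs of the tuples $r(a)$, and suppose $\phi$ edges are frustrated. The maximum of $W$ over the other signs is $W^*-2\Delta\phi\pm\Delta/10$.*

*Proof.* Split $W$ into three parts: the links of the paths, the $\beta$-couplings between $s_1$-tuples in a common row, and the rest. Different paths use different columns. By Lemma 14(2) and the choice of $\Pi$, no coupling in the third part is strong. By (d), that part has absolute value at most $\Delta/100$.

Call a link *violated* if $J(t,u)\sigma_t\sigma_u<0$. A violation costs $2|J(t,u)|$. A path has an odd number of violated links exactly when its edge is frustrated, and the paths have disjoint interiors. So the least total cost in the first part is $2\Delta\phi$. It is attained by violating one weakest link on each frustrated path.

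If no end link is violated, the open $s_1$-tuples of each row have equal signs. The second part then has the value it has in $W^*$. In general it differs from this value by at most $\eta=2n^2|\beta|$. If $\eta\le\Delta/20$, the lemma follows.

Otherwise, Lemma 14(3) and (d) give $|J_0|\ge n^8\eta/2>\eta+n\Delta$. The end links are then not weakest, so the assignment above gives the first two parts the value $W^*-2\Delta\phi$. No assignment that respects the end links does better. An assignment that violates one gives them at most $W^*-2|J_0|+\eta<W^*-2n\Delta$, which is worse. ∎

Now suppose there is an FPRAS. Consider each of the polynomially many count vectors $\mathbf B$, and use it as the vector of budgets. By monotonicity, $\overline P(Q)$ is attained by a completion with exactly these counts.

Choose any completion $\sigma^{\mathbf B}$ with the same counts. Its query probability is the upper bound of an instance without open tuples, so the FPRAS approximates it too. By (5),

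$$\max_{\sigma\text{ with counts }\mathbf B}W(\sigma)=W(\sigma^{\mathbf B})+\frac4{\lambda^2}\bigl(\overline P(Q)-P_{\sigma^{\mathbf B}}(Q)\bigr)\pm\Delta/50.$$

Both $\lambda$ and $\Delta$ are at least $1/\operatorname{poly}(n)$. After amplifying the success probability, we can therefore estimate all these maxima within $\Delta/10$ in randomized polynomial time.

Fix the count of $R$ at $j$, and maximize over the other counts. By Lemma 15, rounding recovers the least number of frustrated edges over all choices of $j$ vertices. If $\xi=1$, the frustrated edges are those in the cut, and we have solved Minimum Bisection. If $\xi=-1$, they are those outside the cut, and varying $j$ solves Maximum Cut. Both problems are NP-hard [Garey et al., 1976]. Hence NP ⊆ BPP, which implies NP = RP. ∎

### A.5 Proof of Proposition 7

Write $S_1(x,y)$ and $S_3(x,y)$ for the atoms $M(1,x,y)$ and $M(3,x,y)$ of a single relation. Consider the Boolean queries

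$$h_0=R(x),S_1(x,y),\qquad h_1=S_1(x,y),S_2(x,y),$$
$$h_2=S_2(x,y),S_3(x,y),\qquad h_3=S_3(x,y),T(y),$$

and $e=S_1(x,y)$. With nullary atoms $F_0,\dots,F_3$, let

$$Q=\bigvee_{i=0}^3(F_i\land h_i)\lor(F_2\land e)\lor(F_3\land e)\lor\bigvee_{i<j}(F_i\land F_j).$$

In the normal form, the versions of the first four disjuncts with $x<y$ form an inversion.

Add each open $F_i$ whenever its budget allows. The query probability is then a constant plus a nonnegative combination of the probabilities of $h_0$, $h_1$, $h_2\lor e$ and $h_3\lor e$. Replacing an added $S_3$-tuple by an unused open $S_1$-tuple lowers none of these, and it respects the budget of $M$. So some optimal completion adds all open $S_1$-tuples or no open $S_3$-tuple.

We treat these two cases separately, skipping the first if it exceeds the budget. In each case, one of $S_1,S_3$ is closed and the other receives the remaining budget, so we may regard them as separate relations. If $S_1$ is closed, let $h_0$ read an independent copy of it. If $S_3$ is closed, let $h_3$ read an independent copy of it. This changes none of the four probabilities, and it makes the query inversion-free. Theorem 5 then applies to both cases, and we return the larger result. ∎

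### A.6 Proof of Lemma 8

For the lower bound, sample all copies, and then retain each present copy independently with probability $1/m$. A given match of $H^\circ$ survives with probability at least $m^{-m}$. The tuples that have a surviving copy then satisfy $H$, and hence $Q$. Each tuple $t$ has a surviving copy independently, with probability at most $p_t$. Monotonicity gives $P_p(Q)\ge m^{-m}f_H(p)$.

For the upper bound, sample a world and give each of its tuples a uniform color in $\{1,\dots,m\}$. If the world satisfies $Q$, Lemma 3(2) gives a match of some pattern $H$ that uses distinct tuples. With probability at least $m^{-m}$, its $i$th tuple has color $i$ for every $i$. Reading colors as copies, the colored world then satisfies $H^\circ$.

Finally, the colored world can be sampled as a subset of the independent copies. For each tuple $t$, some copy is present with a probability $p'_t\ge p_t$. In that event, with probability $p_t/p'_t$, select one present copy uniformly. By symmetry, this gives $t$ the correct distribution. So the colored world satisfies $H^\circ$ with probability at most $f_H(p)$, and a union bound finishes the proof. ∎

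### A.7 Proof of Theorem 10

Let $H$ be a non-hierarchical pattern with $\ell$ atoms, and choose $x,y,g,f,h$ as in A.3. Take a simple graph on $\{1,\dots,n\}$ with at least one edge, and an integer $k$ with $2\le k\le n$.

Form all instances of the atoms of $H$ under $x\mapsto x_a$ and $y\mapsto y_b$, except that an instance of $f$ is included only when $ab$ is an edge. Let $N$ be the number of these tuples. Leave the instances of $g$ and $h$ open, and close the others with probability

$$\lambda=\frac1{10(N^{\ell+1}+n^4)}.$$

If $g$ and $h$ come from different relations of the original vocabulary, give each relation budget $k$. Otherwise give their common relation budget $2k$.

A completion selects vertex sets $A$ for $g$ and $A'$ for $h$. The number of available copies of $H$ is the number $e(A,A')$ of adjacent pairs in $A\times A'$. By Lemma 3(3), a world that satisfies $Q$ contains such a copy or has at least $\ell+1$ tuples. Two distinct copies also contain at least $\ell+1$ tuples together. The union bound and Bonferroni's inequality give

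$$e(A,A')\lambda^\ell-n^4\lambda^{\ell+1}\le P_C(Q)\le e(A,A')\lambda^\ell+(N\lambda)^{\ell+1}.$$

Thus $\overline P(Q)/\lambda^\ell$ is within $1/10$ of the largest feasible value $e^*$ of $e(A,A')$.

Let $d_k\ge1$ be the optimum of Densest $k$-Subgraph. Taking $A=A'$ gives $e^*\ge2d_k$. Conversely, $|A\cup A'|\le2k$. A random subset of $\min(k,|A\cup A'|)$ of these vertices contains any given induced edge with probability at least $1/6$. So $A\cup A'$ induces at most $6d_k$ edges, and $e^*\le12d_k$. It follows that

$$1.9\,d_k\le\overline P(Q)/\lambda^\ell\le12.1\,d_k,$$

which proves the first statement.

Finally, $e^*\le k^2$, with equality exactly when the graph contains $K_{k,k}$. Deciding this is NP-complete [Garey and Johnson, 1979]. An FPRAS with $\varepsilon=1/(10k^2)$ would decide it, and so NP = RP. ∎
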